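# Which performance regions can be guaranteed in Markov models?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov models, stochastic games, approachability, semialgebraic sets, resolution of singularities

## Abstract

A user shares a finite controlled Markov system with an opponent, and wants a time-average performance vector to approach a convex target from every initial state. The targets that can be guaranteed are encoded by one function: the value of the game as a function of the weights given to the performance measures. We determine which functions occur, in every dimension, for three classes of finite games.

For irreducible games, a continuous positively homogeneous function occurs if and only if its hyperplanes satisfy a piecewise analytic incidence condition. A finite-rank form of the condition characterizes repeated games. Without recurrence assumptions, the functions that occur are exactly the positively homogeneous, Lipschitz, semialgebraic ones.

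Consequently, every nonempty compact convex semialgebraic set is the set of exactly guaranteed performance vectors of some finite game. Some simple sets require more than one state, and others cannot occur in any irreducible game.

## 1. Introduction

Suppose that the operator of a shared system wants to list the service levels that a user can secure, whatever the other users do. A service level is a vector of long-run averages, such as response times for several tasks. If the user is alone in a finite irreducible system, the list is a polytope. Against an opponent the user has to randomize, and the boundary can be curved. What shapes are possible? Does the state of the system create shapes that a repeated game cannot have? Does a recurrence assumption rule any out?

Blackwell [BL4] characterized the approachable convex sets of a repeated game with vector payoffs; see [SP21] for general closed sets. Shimkin and Shwartz [SS20] introduced the multi-user Markov model above and extended Blackwell's theorem to irreducible stochastic games. Games without recurrence were studied later in [MI15, FL7]. These results start from a given game and test a given target. They do not describe the regions that the model can produce.

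This paper gives that description for repeated games, for irreducible games, and for arbitrary finite stochastic games. The three answers are different. For example, as the set of vectors that the user can guarantee exactly:

- the disc $y_1^2+y_2^2\le1$ occurs in an irreducible game, but in no repeated game;
- the set $y_1^4+y_2^4\le1$ occurs in a finite stochastic game, but in no irreducible one.

Some necessary conditions are classical. The value of a matrix game is piecewise rational in the payoffs [SN19]. The value of a stochastic game is semialgebraic [BK3], and can be expressed through a matrix pencil [AO2].

The closest converse results known to us concern other settings. Piecewise linear functions have finite max–min representations [OV16], which realize semilinear Shapley operators [AG1]. The values of Markov decision processes, as functions of the discount factor, are characterized in [LS12]. Nash equilibria of nonzero-sum games are universal for real algebraic varieties [DA6].

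The main difficulty is to assemble local descriptions into one finite game whose value is exactly the prescribed function, including at its singularities. For irreducible games we use an induction that blows up an ideal of matrix entries and divides by its generator. It is modelled on the treatment of symmetric matrices by Kurdyka and Paunescu [KP11]. The operation $ab/d$, and the ideal membership behind our incidence condition, are familiar from Arf rings and strict closure [LI13].

For general games we argue at points of the real spectrum, as in work on the Pierce–Birkhoff problem [MA14]. We also use a factorization in the spirit of Parusiński's preparation theorem [PA17].

Section 2 describes the model and Section 3 states the results. Section 4 collects the elementary games and the geometric facts that we need. Section 5 contains the proofs, and Section 6 discusses what remains open.

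## 2. The Model

A *game* consists of:

(i) two players, the user P1 and the opponent P2;

(ii) a finite state space $S$ and finite action sets $I,J$;

(iii) payoff vectors $A(s,i,j)\in\mathbb R^m$;

(iv) transition probabilities $P(s'|s,i,j)$.

At each stage the players know the current state and the whole past, and choose their actions simultaneously. They use behavior strategies. The average of the first $t$ payoff vectors is denoted by $\bar\alpha_t$. In constructions we let the action sets depend on the state; duplicating actions removes this dependence.

The game is *repeated* if it has one state. It is *irreducible* if every pair of stationary strategies induces an irreducible Markov chain. This is Assumption A of [SS20].

For $p\in\mathbb R^m$, let P1 maximize the scalar payoff $\langle p,A\rangle$. By [BK3], the values of the finite-horizon average games from state $s$ converge. Their limit $v_s(p)$ is also the limit of the normalized discounted values. The *value function* of the game is
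$$v(p)=\min_{s\in S}v_s(p).$$
It is positively homogeneous and Lipschitz. It is also semialgebraic, by Shapley's equation and the Tarski–Seidenberg theorem.

Write $\operatorname{val}$ for the value of a matrix game in which the row player maximizes. Suppose that $z\in\mathbb R$ and $h\in\mathbb R^S$ satisfy
$$z+h_s=\operatorname{val}_{i,j}\Big[\langle p,A(s,i,j)\rangle+\sum_{s'}P(s'|s,i,j)h_{s'}\Big],\qquad s\in S.\tag{2.1}$$
Iterating this equation shows that $v_s(p)=z$ for every $s$.

In an irreducible game, (2.1) has a solution for every $p$ [HK9]. Since expected hitting times are uniformly bounded, one can take $|h|\le C|p|$.

A function is *regular* at a point if it is a quotient of polynomials whose denominator does not vanish there. It is *Nash* if it is real analytic and semialgebraic. An analytic or Nash map on a closed cube is understood to extend as such to a neighborhood.

## 3. Guaranteed Regions: Definitions and Main Results

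**Definition.** A set $Q\subset\mathbb R^m$ is *approachable* from $s$ if P1 has a strategy $\sigma$ such that, for every $\varepsilon>0$,
$$\lim_{n\to\infty}\ \sup_\gamma\ \mathbf P^s_{\sigma,\gamma}\Big\{\sup_{t\ge n}\operatorname{dist}(\bar\alpha_t,Q)>\varepsilon\Big\}=0,$$
where $\gamma$ ranges over the strategies of P2. It is *excludable* if P2 can approach a set at positive distance from it. It is *guaranteed* if it is approachable from every state. The *exact region* of the game is the set of $y$ for which $\{y\}$ is guaranteed. □

The following criterion goes back to [BL4, SS20, MI15]. We include a short proof for the present definition.

**Proposition 3.1.** *A nonempty closed convex set $Q$ is guaranteed if and only if $\inf_{y\in Q}\langle p,y\rangle\le v(p)$ for all $p$.*

In particular, the hyperplane
$$H(p)=\{y:\langle p,y\rangle=v(p)\}$$
bounds the smallest guaranteed half-space in direction $p$. The guaranteed convex sets and the value function therefore determine each other. Our problem is to identify the possible value functions.

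Let $\Theta$ be the boundary of the cube $[-1,1]^m$. A function on $C\times C$ is *separable* if each of its coordinates is a finite sum of products $a(p)b(q)$, with $a,b$ bounded on $C$.

**Theorem 1.** *Let $v:\mathbb R^m\to\mathbb R$ be continuous and positively homogeneous. The following are equivalent.*

*(a) $v$ is the value function of a finite irreducible game.*

*(b) $\Theta$ is covered by the images of finitely many Nash maps $\pi:[0,1]^k\to\Theta$ with the following property. The function $v\circ\pi$ is Nash, and there is an analytic map $R:[0,1]^k\times[0,1]^k\to\mathbb R^m$ such that*
$$R(a,b)\in H(\pi(a))\cap H(\pi(b))\quad\text{for all }a,b.\tag{3.1}$$

*(c) $\Theta$ is covered by finitely many sets $C$ with the following property. There are separable functions $N:C\times C\to\mathbb R^m$ and $D:C\times C\to[1,\infty)$ such that*
$$N(p,q)/D(p,q)\in H(p)\cap H(q)\quad\text{for all }p,q\in C.\tag{3.2}$$

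*When these hold, the game can be chosen with all transition probabilities positive. Moreover, $v$ is the value function of a finite repeated game if and only if (c) holds with $D\equiv1$.*

Condition (b) says that two hyperplanes from the same patch have a common point that depends analytically on the pair. It involves no optimality inequalities, and it requires nothing between different patches except continuity of $v$.

Without recurrence, the incidence condition disappears.

**Theorem 2.** *A function $v:\mathbb R^m\to\mathbb R$ is the value function of a finite game if and only if it is positively homogeneous, Lipschitz and semialgebraic. The game can be chosen so that $v_s=v$ for every $s$, and so that either player can force a return to one fixed state in a single step.*

The independence of the initial state is what allows Theorem 2 to produce guaranteed regions.

**Corollary 3.**

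*(a) A nonempty set $Y$ is the exact region of a finite game if and only if it is compact, convex and semialgebraic. The game can be chosen so that every closed set meeting $Y$ is approachable and every other closed set is excludable.*

*(b) For real symmetric matrices $A_1,\dots,A_m$ of the same size, the set*
$$\{(\operatorname{tr}A_1\rho,\dots,\operatorname{tr}A_m\rho):\ \rho\succeq0,\ \operatorname{tr}\rho=1\}$$
*is the exact region of a finite irreducible game.*

*(c) Let $m\ge2$ and $1<r<\infty$. The unit ball of $\ell_r^m$ is the exact region of a finite game if and only if $r$ is rational. It is the exact region of a finite irreducible game if and only if $r/(r-1)$ is an integer. It is never the exact region of a finite repeated game.*

**Corollary 4.**

*(a) Every continuous piecewise polynomial function on a closed cube, with finitely many pieces, is the value of a matrix game whose entries are affine functions.*

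*(b) No finite irreducible game has $v(x,y,1)=\min(y,x^3/y)$ for $0<x,y\le1$.*

Part (a) is a mixed-strategy counterpart of the Pierce–Birkhoff problem, which asks for a pure max–min of polynomials. The function in (b) is Lipschitz and piecewise rational, and is therefore analytic along analytic half-arcs. These properties cannot replace the incidence condition.

## 4. Preparatory Results

We begin with three operations on matrix games:

- $-\operatorname{val}M=\operatorname{val}(-M^T)$.
- $\operatorname{val}M+\operatorname{val}M'$ is the value of the matrix with entries $M_{ij}+M'_{i'j'}$.
- $\operatorname{val}_{i,j}[\operatorname{val}M^{ij}]$ is the value of one matrix whose entries are entries of the $M^{ij}$.

For the last operation, a row specifies $i$ and a row of $M^{ij}$ for each $j$. Columns are defined symmetrically. We call this *flattening*.

We also use the identity
$$\Phi(a,b,d):=\operatorname{val}\begin{pmatrix}a&a+b-d\\0&b\end{pmatrix}=\frac{ab}d\qquad(0\le a,b\le d,\ d>0).\tag{4.1}$$
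If the first row has probability $x$, the columns pay $xa$ and $b-x(d-a)$. The first is nondecreasing, the second is nonincreasing, and they agree at $x=b/d$. This proves (4.1), and hence
$$\frac{ab}d=2\Phi(a+d,b+d,2d)-a-b-d\qquad(|a|,|b|\le d,\ d>0).\tag{4.2}$$

Define three classes of functions of $u\in\mathbb R^n$, where $n$ is arbitrary.

- $\mathcal W_0$ consists of the functions $\operatorname{val}M(u)$, where $M$ has linear entries. These are the value functions of repeated games.

- $\mathcal W_1$ consists of the coordinates of solutions $w(u)$ of finite systems
$$w_k=\operatorname{val}M_k(u,w).\tag{4.3}$$
Each entry is linear in $(u,w)$, and the absolute values of its $w$-coefficients sum to less than one. The solution exists and is unique by contraction.

- $\mathcal W_2$ consists of the functions $W$ for which some finite system
$$W(u)=\operatorname{val}M_s(u,h),\qquad s\in S,\tag{4.4}$$
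has, for every $u$, a solution with $|h|\le C|u|$. Here each entry of $M_s$ has the form $\langle a,u\rangle+\sum_{s'}q_{s'}(h_{s'}-h_s)$, with $q_{s'}\ge0$.

After rescaling $h$, the coefficients $q_{s'}$ in each entry sum to at most one. Then (4.4) is an equation of the form (2.1). So every member of $\mathcal W_2$ is a value function that does not depend on the initial state.

**Proposition 4.1.**

*(a) Each of the three classes contains the linear forms, $\max$ and $\min$, and is closed under composition.*

*(b) Every member of $\mathcal W_1$ is the value function of a game with positive transition probabilities. Also, $\mathcal W_0\subset\mathcal W_1\subset\mathcal W_2$.*

*(c) Suppose that (4.4) is solvable, with $|h|\le C|u|$, for $u$ in some set $U$. Then $W|_U$ extends to a member of $\mathcal W_2$, realized by a game in which either player can force a return to a fixed state in one step.*

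*Proof.* (b) Let the function be $w_1$ in (4.3). Adjoin the unknowns $w_{-k}=-w_k$ and their equations, and let $S$ be the resulting index set. We can now write every entry with nonnegative $w$-coefficients $c_l$ whose sum is less than one. Moreover, $\sum_{l\in S}w_l=0$.

Put $h=Lw$. Then
$$w_1+h_k=\operatorname{val}\Big[L\langle a,u\rangle+\sum_l c_lh_l+h_1/L\Big].$$
For large $L$, the coefficients of $h$ in each entry still sum to less than one. Distribute the missing mass uniformly over $S$. This adds zero to the entry, and gives (2.1) with positive transition probabilities. The inclusions follow.

(a) For $\mathcal W_0$, use the three operations above. For $\mathcal W_1$, combine the inner and outer systems, after multiplying the inner unknowns by a large constant. Their coefficients in the outer equations then become as small as needed.

The class $\mathcal W_2$ is closed under positive multiples. It is closed under negation, by transposing the matrices and negating $h$. It is closed under sums, by taking the product state space and adding the two vectors $h$.

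Now substitute members of $\mathcal W_2$ for the coordinates of $u$ in (4.4). For each entry $e=(s,i,j)$, the term $\langle a_e,u\rangle$ becomes a member of $\mathcal W_2$. It has its own system, with states $s_e$ and solution $h^e$. Use the product states $(s,(s_e)_e)$ and the vector
$$h_s+\sum_e h^e_{s_e}.$$
In each product state, replace $\langle a_e,u\rangle$ by the value of its matrix at $s_e$, and flatten. Every resulting entry has the form required in (4.4).

(c) Write the system as $W(u)+h_s=T_s(u,h)$, as in (2.1). Fix a state $o$ and normalize $h_o=0$. Choose $L$ so that $|T_s(u,h)|\le L\|u\|_\infty$ at the given solutions. Define
$$\widetilde T_s=\max\{h_o-L\|u\|_\infty,\ \min(T_s,\ h_o+L\|u\|_\infty)\}.$$
By flattening, this is again the right side of an equation (2.1). In the corresponding game, either player can force a move to $o$. The given solutions remain solutions.

For arbitrary $u$, the map $h\mapsto(\widetilde T_s-\widetilde T_o)_s$ preserves the box $\{h_o=0,\ \|h\|_\infty\le2L\|u\|_\infty\}$. Brouwer's theorem provides the required solution. □

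The next theorem lists the published geometric results that we use. A semialgebraic subset of $\mathbb R^n$ is *thin* if it has empty interior.

**Theorem 4.2.**

*(a) (Artin–Mazur; [BC5, Chapter 8].) Finitely many Nash germs at a point are among the coordinates of the local solution $y(x)$ of a polynomial system $G(x,y)=0$ whose Jacobian $\partial_yG$ is square and invertible there.*

*(b) (Principalization; [HI8], [KO10, Chapter 3], order reduction with mark one.) Let $V$ be a nonsingular irreducible variety over $\mathbb R$, $E$ a simple normal crossings divisor, and $\mathcal I$ a nonzero ideal. There is a finite sequence of blow-ups with the following properties.*

- *Each center is nonsingular, lies in the zero set of the current ideal, and has simple normal crossings with the current divisor. Centers of codimension one are allowed.*
- *At each step the ideal is pulled back and divided once by the equation of the exceptional divisor. That divisor is added to the strict transform of the current divisor.*
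- *The final ideal is the unit ideal.*

*(c) (A consequence of [HI8].) Every compact semialgebraic set is a finite union of Nash images of closed cubes.*

*(d) ([PW18].) Up to a thin set, every bounded open semialgebraic subset of $\mathbb R^n$ is a finite union of cells contained in it. After a permutation of coordinates, each cell has the form*
$$\{x'\in C',\ \theta_1(x')<x_n<\theta_2(x')\},\tag{4.5}$$
*where $C'$ is open and semialgebraic, and $\theta_1,\theta_2$ are Lipschitz and semialgebraic.*

For (c), resolve the Zariski closure and make the defining polynomials normal crossings. Closed orthants of finitely many coordinate boxes then cover the set up to a part of lower dimension, to which induction applies.

**Proposition 4.3.**

*(a) A function regular at $x_0\in\mathbb R^n$ equals $W(x,1)$ near $x_0$, for some $W\in\mathcal W_0$. For a polynomial this holds on any given bounded set.*

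*(b) A function Nash near $x_0$ equals $W(x,1)$ near $x_0$, for some $W\in\mathcal W_1$.*

*(c) For each $\ell\ge1$ there is $W\in\mathcal W_2$ such that, for positive arguments,*
$$W(a_0,\dots,a_\ell,d)=z:=(a_0\cdots a_\ell/d)^{1/\ell}\quad\text{whenever }z\le\min_k a_k.\tag{4.6}$$

*Proof.* (a) With $d$ a large constant, (4.2) multiplies bounded functions. With $a=b$ a small constant, it inverts a positive function that is bounded away from zero.

(b) Use Theorem 4.2(a), and translate so that $x_0=0$ and $y(0)=0$. The system can be written as $y=G_1(x,y)$, where $G_1$ is polynomial and both $G_1$ and $\partial_yG_1$ vanish at the origin.

Consider the general polynomial $\sum_\beta b_\beta w^\beta$ of the same degree. By (a), it equals $\operatorname{val}M(b,w,1)$ when all $|b_\beta|,|w_k|\le1$. Choose $\varepsilon>0$ so that $\varepsilon M$ satisfies the coefficient bound in (4.3).

Substitute $y=\eta w$, obtaining $w_k=\sum_\beta c_{k\beta}(x)w^\beta$. By taking first $\eta$ and then $|x|$ small, we ensure that $|c_{k\beta}|\le\varepsilon$ and $|w_k|\le1$. Then
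$$w_k=\operatorname{val}\big[\varepsilon M(c_k(x)/\varepsilon,w,1)\big].$$
This is a system (4.3) with polynomial inputs.

(c) Put $H_k=a_0\cdots a_k/z^k$. Then $a_0=H_0\le\dots\le H_\ell=d$ and $a_k\le H_k$. By (4.1),
$$z=\Phi(H_{k-1},a_k,H_k),\qquad k=1,\dots,\ell.$$
Write $H_k=h_k-h_{k+1}$ for $0<k<\ell$, with $h_\ell=0$. In the $k$-th matrix, $H_{k-1}$ has nonnegative coefficients and $H_k$ has nonpositive coefficients. So this is a system (4.4), with $\|h\|_\infty\le\ell d$. Apply Proposition 4.1(c). □

**Proposition 4.4.** *Let a polyhedron $X$ be the union of finitely many nonempty polyhedra $X_k$. Let $f$ be continuous on $X$ and agree on $X_k$ with a Lipschitz function $f_k:X\to\mathbb R$. Let $\delta_k\ge0$ be the largest violation of the inequalities defining $X_k$. Then, for large $L$,*
$$f=\min_k(f_k+L\delta_k)\quad\text{on }X.\tag{4.7}$$
*If all the polyhedra are cones, the statement also holds within any Euclidean ball about the origin.*

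*Proof.* By considering segments, we see that $f$ is Lipschitz. Hence $|f-f_k|\le C\operatorname{dist}(\cdot,X_k)\le C'\delta_k$, by the error bound for linear inequalities. Every term in the minimum is therefore at least $f$, and the $k$-th term equals $f$ on $X_k$. For the last assertion, note that projection onto a closed convex cone preserves balls about the origin. □

## 5. Proofs of the Main Results

### Proof of Proposition 3.1

A strategy that approaches $Q$ from $s$ secures an expected scalar payoff of at least $\inf_Q\langle p,\cdot\rangle-o(1)$ in long games. This proves necessity.

For sufficiency, note that the $k$-stage values are homogeneous and uniformly Lipschitz in $p$. They are therefore at least $v(p)-\varepsilon_k|p|$, where $\varepsilon_k\to0$.

Divide time into blocks. Block $k$ consists of $k$ games of $k$ stages each, and ends at time $T_k$. At the start of block $k\ge2$, let $y$ be the projection of the current average $\bar\alpha$ on $Q$, and put $p=y-\bar\alpha$. Then $\langle p,y\rangle=\inf_Q\langle p,\cdot\rangle\le v(p)$. In each of the $k$ games, P1 plays optimally for $p$.

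Let $\Delta$ be the total payoff of the block. By Azuma's inequality, except with probability at most $e^{-c\sqrt k}$,
$$\langle p,\Delta-k^2y\rangle\ge-k^2(\varepsilon_k+k^{-1/4})|p|.$$
In that case $D_k=T_k\operatorname{dist}(\bar\alpha_{T_k},Q)$ satisfies
$$D_k^2\le|-T_{k-1}p+\Delta-k^2y|^2\le D_{k-1}^2+o(k^5).$$
If no block after $k_0$ is exceptional, then $D_k^2\le Ck_0^6+o(k^6)$, while $T_k\sim k^3/3$. The exceptional probabilities are summable, and the average moves by $O(1/k)$ within block $k$. All these bounds are independent of P2's strategy. □

### Proof of Theorem 1

The proof has six parts. The first two give (a) ⇒ (b) ⇒ (c). The other four construct a game from (c).

**(i) *From a game to patches.*** Fix subsets $I_s\subset I$ and $J_s\subset J$ for each state. For given $p,z,h$, let $M_s$ be the matrix in (2.1) with $z+h_s$ subtracted from every entry.

Consider the tuples $(p,z,h,\mu,\nu)$ such that $p\in\Theta$, $|z|,|h|\le C$, and $\mu,\nu$ are stationary strategies satisfying, for every $s$:

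- $\mu_s$ is supported on $I_s$, and $\nu_s$ is supported on $J_s$;
- $\mu_s^TM_s\ge0$, with equality on $J_s$;
- $M_s\nu_s\le0$, with equality on $I_s$.

They form a compact semialgebraic set on which $z=v(p)$. For large $C$, the projections of these finitely many sets cover $\Theta$. Parametrize the sets by Theorem 4.2(c), and write $p=\pi(a)$.

Let $R(a,b)$ be the long-run average payoff vector under $\mu(a)$ and $\nu(b)$. It is analytic, because the invariant distribution of an irreducible chain is a regular function of its transition matrix.

The support conditions give
$$\mu_s(a)^TM_s(a)\nu_s(b)=0=\mu_s(a)^TM_s(b)\nu_s(b).$$
Average these equations with respect to the invariant distribution. The terms involving $h$ cancel, and (3.1) remains.

In a repeated game, $R(a,b)=\sum_{i,j}\mu_i(a)\nu_j(b)A(i,j)$. Choosing one parameter for each point in the image of $\pi$ gives (c) with $D\equiv1$.

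**(ii) *From patches to separable functions.*** Fix a point $a_0$ of a cube. Apply Theorem 4.2(a) to the germs of $\pi$ and $v\circ\pi$ at $a_0$. Localize the ring
$$\mathbb R[a,y,b,y']/(G(a,y),G(b,y'))$$
at $(a_0,y(a_0),a_0,y(a_0))$. The result is a Noetherian local ring with completion $\mathbb R[[a-a_0,b-a_0]]$.

Condition (3.1) is a system of two linear equations for $R$ over this local ring, and it has a solution in the completion. By faithful flatness, it has a solution in the local ring.

This solution has the form $N/D$, where $N$ and $D$ are polynomials in $a,y(a),b,y(b)$ and $D(a_0,a_0)=2$. For $a,b$ near $a_0$, both are separable and $D\ge1$. Cover the cube by finitely many such neighborhoods, and choose one parameter for each point in each image. This proves (c).

**(iii) *Corners and branches.*** Assume (c). We treat the two classes together:

- for irreducible games, *admissible* means Nash, and $\mathcal W=\mathcal W_1$;
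- for repeated games, where $D\equiv1$, *admissible* means regular, and $\mathcal W=\mathcal W_0$.

By Proposition 4.1, it is enough to prove that $v\in\mathcal W$.

Let $a$ be a real point of a nonsingular variety with a simple normal crossings divisor. A *corner* $\Omega$ at $a$ is a local connected component of the complement of the divisor. In suitable regular local coordinates centered at $a$, it is $\{x_1>0,\dots,x_r>0\}$, where $r=0$ is allowed. All statements about a corner are meant near $a$.

A function $f$ on $\Omega$ is *representable* if $f=W(\varphi_1,\dots,\varphi_k)$, with $W\in\mathcal W$ and admissible germs $\varphi_j$ at $a$. This property is preserved by adding an admissible germ. By homogeneity, it is also preserved by multiplying by a nonvanishing one.

A *branch* of $f$ consists of:

- a set $C\subset\Omega$ accumulating at $a$, along which $f$ has a limit $z_0$;
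- a matrix $M(x,z)$ of admissible germs at $(a,z_0)$;
- bounded vector functions $\xi,\eta$ on $C$.

We require that, for some $c>0$ and all $x,x'\in C$ near $a$,
$$\xi(x)^TM(x,f(x))=0,\qquad M(x,f(x))\eta(x)=0,\tag{5.1}$$
$$\xi(x)^T\,\partial_zM(a,z_0)\,\eta(x')\ge c.\tag{5.2}$$
In the repeated case we also require $M(x,z)=M^0(x)+ze_1e_1^T$, so that $z$ occurs only in the top left entry. The *size* of the branch is the number of rows of $M$.

Condition (c) supplies branches of $v$, as follows. On a set $C$ from (c), take the span of the constant $1$ and of the functions of $p$ that occur in $N$ and $D$. Let $\xi(p)$ list a basis of this span, beginning with $1$. Define $\eta(q)$ in the same way. Then $D=\xi^TB\eta$ and $N_l=\xi^TA_l\eta$ for constant matrices $B,A_l$. Put
$$M(p,z)=zB-\sum_l p_lA_l.$$
By linear independence, the vectors $\xi(p)$ span their ambient space, and so do the vectors $\eta(q)$. Hence (3.2) gives (5.1). The inequality $D\ge1$ gives (5.2). If $D\equiv1$, then $B=e_1e_1^T$.

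We record one reduction: *if $M(a,z_0)\ne0$, the size of the branch can be lowered.*

Choose a nonzero entry as pivot, and order the rows and columns so that
$$M=\begin{pmatrix}M'&b\\ b'^T&d\end{pmatrix},\qquad d(a,z_0)\ne0.$$
Replace $M$ by its Schur complement $\widehat M=M'-bb'^T/d$, and delete the last coordinates of $\xi$ and $\eta$. This preserves (5.1). The deleted coordinates equal $-\widehat\xi^Tb/d$ and $-b'^T\widehat\eta/d$, and
$$\partial_z\widehat M=(\mathrm{Id},-b/d)\,\partial_zM\,(\mathrm{Id},-b'/d)^T.$$
So the left side of (5.2) changes by $o(1)$ as $x,x'\to a$, and (5.2) is preserved. In particular, $\widehat M$ cannot be empty.

In the repeated case, choose the pivot outside the first row and column. To see that this is possible, take limit values of $\xi$ and $\eta$. They are null vectors of $M(a,z_0)$, and their first coordinates are nonzero by (5.2). If the submatrix outside the first row and column vanished, the whole matrix would vanish. With this pivot, the special form of $M$ is preserved.

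**(iv) *Descent along one blow-up.*** Choose coordinates in which $\Omega$ is an orthant, and consider a center $Z=\{x_i=0,\ i\in\Lambda\}$. Blow up $Z$, and let $t$ denote a local equation of the exceptional divisor. We claim:

*If $f$ is continuous on $\Omega$, and $f/t$ is representable at every corner of the blow-up lying over $(a,\Omega)$, then $f$ is representable.*

Fix $i\in\Lambda$ and a sign. Use the chart $t=\pm x_i$, $y_j=x_j/t$ for $j\in\Lambda\setminus\{i\}$, and fix $y^0$ with all $|y^0_j|\le1$. Near the point $y=y^0$ over $a$, the points of $\Omega$ with $t>0$ form a corner or the empty set.

Admissible germs at this point are admissible functions of $(\zeta,y)$, where $\zeta$ denotes affine coordinates on the original variety. By the hypothesis and Proposition 4.3, we have $f/t=W(\zeta,y,1)$ on the corner. By homogeneity,
$$f=W\big(t\zeta,\,(x_j)_{j\in\Lambda\setminus\{i\}},\,t\big).\tag{5.3}$$
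The arguments in (5.3) are admissible germs at $a$. The identity holds near $a$ on the intersection of $\Omega$ with a cone
$$\{t\ge0,\ |x_j-y_j^0t|\le\varepsilon t\ \text{ for all }j\in\Lambda\setminus\{i\}\},$$
the points with $t=0$ being included by continuity.

Finitely many of these cones cover the coordinate space. Thus $f$ is Lipschitz on the convex set $\Omega$ near $a$, and extends to its closure. Apply Proposition 4.4 to the intersections of $\overline\Omega$ with those cones that meet $\Omega$. Formula (4.7) proves the claim.

**(v) *Induction on the branches.*** We now prove:

*If $f$ is continuous on a corner $\Omega$, and finitely many branches $(C_k,M_k,\xi_k,\eta_k)$ cover $\Omega$, then $f$ is representable.*

We use induction on the sum of the sizes, simultaneously for all corners. Since small balls meet $\Omega$ in connected sets, all the branches have the same limit $z_0$. By the reduction in (iii), we may assume that $M_k(a,z_0)=0$ for every $k$.

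By (5.2), some entry of $M_1$ has nonzero $z$-derivative at $(a,z_0)$. Call it the distinguished entry, and let $z=g(x)$ be its zero set. The germ $g$ is admissible: use the implicit function theorem in the irreducible case, and take $g=-(M_1^0)_{11}$ in the repeated case. Write
$$M_k(x,g(x)+w)=M_k(x,g(x))+wB_k(x,w),\tag{5.4}$$
where $B_k$ is admissible and $B_k(a,0)=\partial_zM_k(a,z_0)$.

Put $w=f-g$ in (5.4), and multiply by $\xi_k^T$ on the left and $\eta_k$ on the right. By (5.1) and (5.2),
$$|f(x)-g(x)|\le C\max_k\|M_k(x,g(x))\|.\tag{5.5}$$
Let $\mathcal I$ be the ideal generated by the entries of all the matrices $M_k(x,g(x))$. If $\mathcal I=0$, then $f=g$ and we are done.

Otherwise, principalize $\mathcal I$ by Theorem 4.2(b), starting with the divisor that bounds $\Omega$. In the irreducible case, first use Theorem 4.2(a) to make the generators regular. That replacement is a local Nash isomorphism, so it does not affect representability.

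Let $\Omega'$ be a corner at a point $a'$ of the final variety, lying over $(a,\Omega)$. Let $e$ be the product of the pulled-back equations of the successive exceptional divisors. It generates the pullback of $\mathcal I$ at $a'$. It vanishes at $a'$, and nowhere on $\Omega'$. By (5.5), the function
$$u=(f-g)/e$$
is bounded and continuous on $\Omega'$. On the preimage of $C_k$, it satisfies (5.1) with the same vectors $\xi_k,\eta_k$ and the matrix
$$M_k^*(y,w)=\frac{M_k(x,g(x))}{e(y)}+wB_k(x,e(y)w).$$
Here $x$ is the image of $y$. This matrix is admissible at $(a',w)$ for every real $w$, and
$$M_k^*(a',w)=M_k^*(a',0)+w\,\partial_zM_k(a,z_0).\tag{5.6}$$

Suppose that $w$ and $w'$ are limit values of $u$ at $a'$ along the preimage of $C_k$. Passing to subsequences gives limit vectors $\bar\xi,\bar\eta$ with $\bar\xi^TM_k^*(a',w)=0$ and $M_k^*(a',w')\bar\eta=0$. By (5.6),
$$(w-w')\,\bar\xi^T\partial_zM_k(a,z_0)\bar\eta=0.$$
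Condition (5.2) now gives $w=w'$. So each preimage that accumulates at $a'$ within $\Omega'$ is a branch of $u$. By connectedness, these branches have a common limit $w_0$.

At least one matrix $M_k^*(a',w_0)$ is nonzero:

- if $w_0\ne0$, the distinguished entry of $M_1^*$ is nonzero, by (5.6);
- if $w_0=0$, some entry is nonzero because the entries of the $M_k^*(\cdot,0)$ generate the unit ideal.

If the corresponding preimage does not accumulate at $a'$ within $\Omega'$, discard it. If it does, apply the reduction in (iii). Either way the total size decreases, so $u$ is representable by induction.

This holds at every final corner over $(a,\Omega)$. Apply (iv) backwards along the sequence of blow-ups, restoring one factor of $e$ at each step. At a point outside a center, that blow-up is a local isomorphism and the factor is nonvanishing. We conclude that $f-g$ is representable, and hence so is $f$.

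**(vi) *Assembling the game.*** Let $X$ be a facet of $\Theta$, with coordinates $x$. At every point of $X$, the relative interior of $X$ is a corner. By (iii) and (v), $v$ is representable there. By Proposition 4.3 and continuity, $v$ has the form $W(x,1)$ near that point in $X$.

Cover $X$ by small boxes and apply Proposition 4.4. This gives one such formula on all of $X$. By homogeneity, $v$ agrees with a member of $\mathcal W$ on the cone over each facet. A last application of Proposition 4.4 gives $v\in\mathcal W$. □

### Proof of Theorem 2

Necessity was noted in Section 2. For sufficiency, let $X=[-1,1]^n$. Let $F$ be the class of functions $W(x,1)$ on $X$ with $W\in\mathcal W_2$. Its members are Lipschitz and semialgebraic. We prove two statements by induction on $n$.

**(A)** *Every Lipschitz semialgebraic function on $X$ belongs to $F$.*

**(B)** *For every semialgebraic $g:X\to\mathbb R$, there is a closed thin set $Z\supset\partial X$ with the following property. On each component of $X\setminus Z$, either $g=0$, or $g=\pm\prod_k t_k^{\gamma_k}$. The product is finite, $\gamma_k\in\mathbb Q$, $t_k\in F$, and $t_k\ge c\operatorname{dist}(\cdot,Z)$ on the component, for some $c>0$.*

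Statement (A) with $n=m$ gives $v(p)=W(p,\|p\|_\infty)$. Thus $v\in\mathcal W_2$, and Proposition 4.1(c) completes the proof.

For $n=0$ there are only constants. Assume both statements in dimension $n-1$.

**(i) *Walls and germs.*** A *wall function* is a function $x_i-\theta$, where $\theta$ is a Lipschitz semialgebraic function of the other coordinates with values in $[-1,1]$. It belongs to $F$ by induction. Its absolute value is at least the distance to its zero set.

Every thin set $Z\subset X$ lies in the union of the zero sets of finitely many wall functions. Indeed, apply Theorem 4.2(d) to the interior of $X\setminus Z$. Then $Z$ lies in the boundaries of the cells. The boundary of (4.5) lies in $\partial C'\times\mathbb R$ together with the graphs of Lipschitz semialgebraic extensions of $\theta_1,\theta_2$. Apply the same argument to $\partial C'$. For the resulting wall functions,
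$$\min_k|t_k|\le C\operatorname{dist}(\cdot,Z).\tag{5.7}$$

Let $\alpha$ be an ultrafilter of semialgebraic subsets of $X$ that has no thin member. Identify two semialgebraic functions if they agree on a member of $\alpha$. The resulting germs form a real closed field $\mathbb K$, algebraic over $\mathbb R(x)$; see [BC5, Chapter 7].

We write $a\lesssim b$ if $|a|\le C|b|$ for some real $C$, and $a\asymp b$ if also $b\lesssim a$. A bounded germ $u$ has a real limit $\bar u$ along $\alpha$. We also write $F$ for the set of germs of members of $F$.

We shall use the following compactness principle. If a family of semialgebraic sets has a member in every such $\alpha$, then finitely many of its members cover $X$ up to a thin set. Otherwise their complements, together with the complements of thin sets, would extend to an ultrafilter.

Fix $\alpha$. For a positive germ $d\in F$, put
$$O_d=\{u\in\mathbb K:\ u\lesssim1,\ du\in F\}.$$
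By (4.2), $O_d$ is an $\mathbb R$-algebra, and $O_{d'}\subset O_d$ whenever $d\lesssim d'$. It also has the following root property.

**(R)** *Let $G\in O_d[U]$ have a nonzero limit polynomial $\bar G$, with a real root $u_0$ of multiplicity $j$. Then $G^{(j-1)}$ has a root $u\in O_d$ with $\bar u=u_0$.*

Indeed, $u_0$ is a simple root of $\bar G^{(j-1)}$. A simple root is locally a Nash function of the coefficient vector $c$. By Proposition 4.3(b), $u=W(c,1)$, and so $du=W(dc,d)\in F$.

**(ii) *Bounded monomials.*** Let $E_d$ consist of zero and all finite products $\pm\prod t_k^{\gamma_k}$, where $\gamma_k\in\mathbb Q$, $0<t_k\in F$, and $t_k\gtrsim d$. We claim that
$$\text{every bounded element of }E_d\text{ belongs to }O_d.\tag{5.8}$$

Rescale and order the factors so that $1=t_0\ge t_1\ge\dots\ge t_k$. It suffices to show that every monomial $\mu\le1$ in these factors, with a positive real coefficient, belongs to $O_{t_k}$. We use induction on $k$; the case $k=0$ is clear.

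Put $t=t_{k-1}$, $e=t_k$ and $r=e/t\le1$. Call a monomial *old* if it does not involve $e$. Bounded old monomials belong to $O_t\subset O_e$. Since $O_e$ is closed under products, we may assume that $e$ has exponent $1/\ell$ or $-1/\ell$ in $\mu$.

*Exponent $1/\ell$.* Write $\mu=(r/\nu)^{1/\ell}$, where $\nu\ge r$ is old. Put $\nu'=\min(\nu,1)$ and $z=e(r/\nu')^{1/\ell}$. Then
$$t\nu'\in F,\qquad z\le e,\qquad z^\ell=e^{\ell+1}/(t\nu').$$
By (4.6), $z\in F$. Hence $\mu=(z/e)(\nu'/\nu)^{1/\ell}\in O_e$.

*Exponent $-1/\ell$.* Write $\mu=(\nu/r)^{1/\ell}$, where $\nu\le r$ is old. If $\nu\le r^\ell$, then
$$\mu=\frac{t\nu^{1/\ell}}e\cdot r^{1-1/\ell}.$$
The first factor is bounded and has its numerator in $F$. The second belongs to $O_e$ by the previous case. So $\mu\in O_e$.

Otherwise $r^{j+1}<\nu\le r^j$ for some $1\le j<\ell$. Put $\nu'=\nu^{1/j}$, so that $r^2\le\nu'\le r$. With $a=t\sqrt{\nu'}\in F$ and $z=e(\nu'/r)^{1/\ell}$, we have
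$$z\le e\le a,\qquad z^\ell=e^{\ell-1}a^2/t.$$
Again $z\in F$ by (4.6), and $\mu=(z/e)(\nu/\nu')^{1/\ell}\in O_e$. This proves (5.8).

In the other direction, an element $u\in O_d$ with $\bar u\ne0$ belongs to $E_d$, because $u=(du)/d$. It follows that
$$g_1,g_2\in E_d\ \text{ and }\ g_1\lesssim g_1+g_2\quad\Longrightarrow\quad g_1+g_2\in E_d.\tag{5.9}$$
To see this, factor out the term of larger absolute value and apply (5.8) to the ratio.

**(iii) *Proof of (B).*** Let $E$ be the union of the sets $E_{|t|}$ over all wall functions $t$. This union is directed. We show that $E=\mathbb K$.

By induction and (5.7), $E$ contains the real closed subfield $\mathbb K_i$ of germs that do not depend on $x_i$.

Next let $G\in\mathbb R[x]$ be nonconstant. For each $i$, factor $G$ over $\mathbb K_i$ into a leading coefficient and factors of the forms
$$x_i-\xi,\qquad (x_i-\xi)^2+\eta^2.$$
Take representatives of all the germs $\xi$, for all $i$, and truncate them to $[-1,1]$. Their graphs form a thin set $Z$. By (5.7), some wall function $t=x_i-\theta$ satisfies $t\lesssim\operatorname{dist}(\cdot,Z)$.

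Use the factorization for this particular $i$. For each of its factors we have $t\lesssim x_i-\xi$. By (5.9),
$$x_i-\xi=t+(\theta-\xi)\in E.$$
The quadratic factors also belong to $E$, by (5.9). Hence $\mathbb R(x)\subset E$.

Now let $g\in\mathbb K$ have degree $\ell\ge2$ over $\mathbb R(x)$, with minimal polynomial $G$. Assume that all germs of smaller degree belong to $E$. Among zero and the roots in $\mathbb K$ of $G',\dots,G^{(\ell-1)}$, let $\rho$ be one nearest to $g$. Then $\rho$ and the germs $c_k=G^{(k)}(\rho)/k!$ have degree less than $\ell$, so they belong to $E$.

In the equation $\sum_k c_k(g-\rho)^k=0$, two nonzero terms must be comparable. A suitable root of the absolute ratio of their coefficients is a positive $s\in E$ with $s\asymp g-\rho$. Put $N=\max_k|c_k|s^k$. By (5.8),
$$G(\rho+sU)/N\in O_d[U],$$
where $d$ is the absolute value of some wall function. This polynomial has a nonzero limit, and it has the root $u=(g-\rho)/s$, with $\bar u\ne0$.

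If $\bar u$ were a multiple root of the limit polynomial, (R) would give a root of a derivative of $G$ that is nearer to $g$ than $\rho$. So $\bar u$ is simple, and (R) gives $u\in O_d$. Thus $g-\rho=su\in E$. Since $|g-\rho|\le|g|$, (5.9) gives $g\in E$.

We have shown that $E=\mathbb K$ for every $\alpha$. By compactness, finitely many monomial formulas describe a given $g$ outside a thin set. Let $Z$ contain the closure of that set, $\partial X$, the boundaries of the domains of the formulas, and the zero sets of the wall functions involved. This proves (B). Note that (B) remains true when $Z$ is enlarged.

**(iv) *Lipschitz germs.*** Let $f$ be Lipschitz and semialgebraic, and fix $\alpha$. We show that the germ of $f$ belongs to $F$.

Choose a nonzero polynomial $G$ with $G(x,f(x))=0$ on $X$. For $0\le k\le\deg_wG$, put
$$G_k=\partial_w^kG/k!,\qquad a_k(x)=G_k(x,f(x)).$$
Let $Z$ be a set as in (B) for all the $a_k$. By (5.7) and (iii), there is a wall function, say $x_n-\theta(x')$, whose absolute value $d$ has two properties:

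- $d\lesssim\operatorname{dist}(\cdot,Z)$;
- $f-\rho\in E_d$ for each of the finitely many roots $\rho\in\mathbb K$ of the polynomials $G_k(x,\cdot)$.

Put
$$f_0(x)=f(x',\theta(x')),\qquad N=\max_k|a_k|d^k.$$
Then $f_0\in F$ by induction, $|f-f_0|\le Cd$ on $X$, and $0<N\in E_d$. The main step is to prove that
$$\widetilde G(U):=G(x,f_0(x)+dU)/N\in O_d[U].\tag{5.10}$$

Apply (B) to the functions $b_k(x)=G_k(x,f_0(x))$, obtaining a thin set $Z'$. This set may be much closer to $x$ than $d$. We avoid it by moving to points $y=x+de$, where $e\in\mathbb R^n$ is a small constant vector.

The set $Z'$ lies in the zero set of a nonzero polynomial $Q$. Regard $Q(x+de)$ as a polynomial in $e$ over $\mathbb K$. Divide it by a coefficient of largest absolute value, and take limits along $\alpha$. The result is a nonzero real polynomial $\bar Q(e)$. If $\bar Q(e)\ne0$, then on a member of $\alpha$ the normalized polynomial has no zero in a fixed ball about $e$.

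Thus, for a nonempty open set of vectors $e$,
$$|y-x|\le\tfrac12\operatorname{dist}(x,Z),\qquad \operatorname{dist}(y,Z')\gtrsim d.\tag{5.11}$$

Fix such an $e$. By the first inequality, $x$ and $y$ lie in the same component of $X\setminus Z$. Each factor in (B) is Lipschitz and at least $c\operatorname{dist}(\cdot,Z)$, so its values at $x$ and $y$ are comparable. Hence $a_k(y)\lesssim a_k(x)$, and the polynomial $G(y,f(y)+dU)/N$ has bounded coefficients.

Since $f(y)-f_0(y)\lesssim d$, its translate
$$G(y,f_0(y)+dU)/N=\sum_k b_k(y)d^kU^k/N$$
also has bounded coefficients. The factors of $b_k(y)$ belong to $F$ by composition, and they are $\gtrsim d$ by the second inequality in (5.11). These coefficients therefore belong to $E_d$, and hence to $O_d$ by (5.8).

Moreover, $(f_0(x)-f_0(y))/d\in O_d$. A further translation gives
$$G(x+de,f_0(x)+dU)/N\in O_d[U].$$
The left side is a polynomial in $e$. Its value at $e=0$ is a real linear combination of its values at finitely many points of our open set. This proves (5.10).

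The germ $u=(f-f_0)/d$ is a bounded root of $\widetilde G$. The limit polynomial of $\widetilde G$ is nonzero, because
$$\widetilde G(u+U)=\sum_k a_kd^kU^k/N.$$
By (R), some $G_k(x,\cdot)$ has a root $\rho=f_0+du_1$ with $u_1\in O_d$. In particular, $\rho\in F$ and $f-\rho\lesssim d$. By the choice of $d$, we also have $f-\rho\in E_d$. Now (5.8) gives $(f-\rho)/d\in O_d$, and so $f\in F$ as a germ.

**(v) *Proof of (A).*** By compactness and Theorem 4.2(d), there are finitely many cells $C_k$ of the form (4.5) whose closures cover $X$, with $f=f_k$ on $C_k$ for some $f_k\in F$. For each cell, extend $\theta_1,\theta_2$ to Lipschitz semialgebraic functions and put
$$\delta_k(x)=\operatorname{dist}(x',C')+(\theta_1(x')-x_n)_++(x_n-\theta_2(x'))_+.$$
By induction, $\delta_k\in F$. It vanishes on $\overline{C_k}$ and is at least $c\operatorname{dist}(\cdot,C_k)$. Since $f-f_k$ is Lipschitz, formula (4.7) holds for large $L$. Hence $f\in F$. □

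### Proof of Corollaries 3 and 4

We first derive a test for irreducible games. Let $\gamma,\gamma'$ be polynomial arcs that lie, for small positive parameters, in the image of the same patch in Theorem 1(b). Lift them by a semialgebraic section of $\pi$. By Puiseux's theorem, both lifts become analytic after the substitution $t=s^n$, for some $n$. Subtracting the two equations in (3.1) gives an identity of convergent power series,
$$\phi(s)-\psi(s')=\langle\kappa(s,s'),\ \gamma(s^n)-\gamma'(s'^n)\rangle.\tag{5.12}$$
Here $\phi(s)=v(\gamma(s^n))$ and $\psi(s)=v(\gamma'(s^n))$ for small $s>0$. The identity remains valid for small complex $s,s'$.

Take $\gamma'=\gamma$ and $s'=\omega s$ with $\omega^n=1$. Then $\phi(s)=\phi(\omega s)$. Thus *the Puiseux expansion of $v(\gamma(t))$ has only integer exponents.*

*Corollary 3(a).* By Proposition 3.1, the exact region is
$$\{y:\langle p,y\rangle\le v(p)\text{ for all }p\}.\tag{5.13}$$
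This set is compact, convex and semialgebraic.

Conversely, apply Theorem 2 to the support function of $Y$. Then (5.13) equals $Y$. The value function of P2 is $-v(-p)=\min_{y\in Y}\langle p,y\rangle$, so P2 can approach $Y$. This excludes every closed set disjoint from $Y$.

*Corollary 3(b).* The support function of the set is the largest eigenvalue of $\sum_l p_lA_l$. Choose a corresponding unit eigenvector $\xi(p)$. Partition $\Theta$ into finitely many sets on which $\xi(p)^T\xi(q)\ge\frac12$. Then (3.2) holds with
$$D(p,q)=2\xi(p)^T\xi(q),\qquad N_l(p,q)=2\xi(p)^TA_l\xi(q).$$

*Corollary 3(c).* The ball is semialgebraic exactly when $r$ is rational, which proves the first assertion.

Suppose that the ball equals (5.13). At each boundary point, some constraint with $|p|=1$ is tight, by compactness. That $p$ must be the unique outer unit normal. Hence $v(p)=\|p\|_{r'}$, where $r'=r/(r-1)$, and
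$$v(1,t,0,\dots,0)=(1+t^{r'})^{1/r'}\qquad(t\ge0).$$
For an irreducible game, the test above forces $r'$ to be an integer. For a repeated game, this function would also be rational on an interval [SN19]. That is impossible, since $r'\ge2$ and $1+t^{r'}$ has simple roots.

Conversely, let $r'$ be an integer. Divide each facet of $\Theta$ into cubes on which the coordinates have constant signs. On such a cube, say in the facet $p_m=1$, the function $f(x)=v(x,1)$ is Nash. Put
$$k(x,x')=\int_0^1\nabla f(x'+\tau(x-x'))\,d\tau.$$
Then $R=(k,\ f(x)-\langle k,x\rangle)$ satisfies (3.1).

*Corollary 4(a).* A polynomial piece $f_k$ gives a branch with the $1\times1$ matrix $z-f_k(x)$ and $\xi=\eta=1$. Apply parts (v) and (vi) of the proof of Theorem 1 to the cube, in the repeated case.

*Corollary 4(b).* On the arc $(t^2,ct^3,1)$ with $c>1$, the proposed value is $t^3/c$. Two of these arcs, with $c\ne c'$, lie in the same patch. For them, (5.12) reads
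$$\frac{s^{3n}}c-\frac{s'^{3n}}{c'}=\kappa_1\cdot(s^{2n}-s'^{2n})+\kappa_2\cdot(cs^{3n}-c's'^{3n}).$$
Taking $s'=s$ gives $\kappa_2(0,0)=-1/(cc')$. Taking $s'=\omega s$ with $\omega^n=-1$ gives $\kappa_2(0,0)=1/(cc')$. This is a contradiction. □

## 6. Concluding Remarks

Irreducibility was introduced in [SS20] as a tool for constructing strategies. Theorems 1 and 2 show that it also restricts the regions themselves, and they identify the restriction.

Part (i) of the proof of Theorem 1 applies equally when one fixed state is reachable from every state under every pair of stationary strategies. That wider class, mentioned at the end of [SS20], therefore produces no new value functions. If each player merely has the option of returning to a fixed state, every possible value function already occurs.

The characterizations concern convex targets that are approachable from every initial state. In a game without recurrence, more sets may be approachable from a particular state, and we do not classify those families. The games constructed here have real data, and we give no bound on their size.

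Two questions remain about Theorem 1. Is the incidence condition decidable for a given semialgebraic function? Can it be replaced by a test on pairs of arcs such as (5.12)?
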